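# DECOMPOSABILITY AND THE EXISTENCE OF EXACT INFERENCE IN GAUSSIAN MODELS

Claude

*Autonomous unpublished manuscript*

Call a Gaussian model with linear concentration structure *exact* if its likelihood ratio statistic has a null distribution free of the parameters. We show that exactness at one sample size implies exactness at all, and that it is equivalent to a Bayesian property: Laplace's approximation to the normalizing constant of the conjugate prior is correct up to a factor not involving the scale matrix. In every exact model the fitted generalized variance is distributed as a product of powers of independent chi-squared variables, and the likelihood equations have only one real solution.

We then determine all exact models whose diagonal concentrations are unrestricted. They are those which can be decomposed along a perfect sequence of subspaces. In particular, a covariance selection model has an exact likelihood ratio test of fit, for even one sample size, only if its graph is decomposable.

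*AMS subject classifications.* Primary 62H22, 62H10; secondary 62E15, 62F15.

*Key words and phrases.* Covariance selection, cut, decomposable graphs, hyper inverse Wishart law, hyper Wishart law, linear concentration models, pivots, saddlepoint approximation.

## 1. Introduction

For a decomposable covariance selection model, both sampling theory and Bayesian analysis can be carried out without approximation. The maximum likelihood estimator follows a hyper Wishart law, and the conjugate hyper inverse Wishart laws yield explicit marginal likelihoods [Dawid and Lauritzen (1993)]. Likelihood ratios are distributed as products of beta variables [Porteous (1989) and Eriksen (1996)]. We ask here whether decomposability is merely a convenient route to such results, or is necessary for them.

The simplest example has three normal variables with mean zero, and the hypothesis that $X$ and $Y$ are independent given $Z$. From $n$ observations, the $(2/n)$th power of the likelihood ratio is
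$$\Lambda=1-r^2_{xy\cdot z}.$$
Its null distribution is beta with parameters $(n-2)/2$ and $1/2$, whatever the values of the five nuisance parameters.

Suppose instead that there are four variables, whose graph is a chordless cycle. The estimate must now be found by iteration. This does not in itself prevent $\Lambda$ from being a pivot, in which case a single simulation would give an exact test. We shall see that $\Lambda$ is not a pivot, for this or any other nondecomposable graph, at any sample size.

Our setting is the class of all linear concentration models [Anderson (1970)]. Exact distribution theory is available in several parts of it: for Jordan algebras [Jensen (1988)], for homogeneous cones [Andersson and Wojnar (2004)] and for a class of cones which includes both the homogeneous and the decomposable ones [Ishi (2016)].

Much less is known in the converse direction. Daniels (1980) and Blæsild and Jensen (1985) found the univariate families with an exact saddlepoint approximation. Sturmfels and Uhler (2010) showed that only decomposable graphs have rational maximum likelihood estimators. Roverato (2002) conjectured that the decomposable form of the conjugate normalizing constant persists for all graphs, and Wong, Moffa and Kuipers (2025) showed that it can fail. Related questions on Fourier transforms are studied by Etingof, Kazhdan and Polishchuk (2002) and Kontsevich and Odesskii (2023). We know of no earlier result deriving decomposability from the existence of an exact test.

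We begin by showing that the sampling and Bayesian forms of exactness are the same property, and then find the form which an exact null distribution must take. Next we obtain an algebraic condition, necessary for exactness, by locating singularities in the density of the sufficient statistic. All of this applies to arbitrary linear concentration models. The main result, Theorem 5.3, says that when the diagonal concentrations are free the condition forces decomposability. We finish with some special cases, one of which shows that new exact models appear when the diagonal is restricted. We do not classify those. Two technical proofs are placed in the Appendix.

## 2. Exact models

### 2.1. *Definition and basic properties*

Let $V=\mathbb R^p$. For a subspace $U$, let $\mathbb S(U)$ be the space of symmetric matrices with range in $U$, with inner product $\langle A,B\rangle=\operatorname{tr}AB$. *Semidefinite* will always mean positive semidefinite.

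A *model* on $V$ is a linear subspace $L\subseteq\mathbb S(V)$ whose set $\Omega$ of positive definite members is nonempty. It stands for the family $\{\mathscr N(0,K^{-1}):K\in\Omega\}$, and we put $d=\dim L$. A linear change of variables replaces $L$ by a *congruent* model $gLg'$, and preserves the properties studied below. With $Q=U^\perp$, we write
$$L_U=L\cap\mathbb S(U),\qquad L/U=\{K_{QQ}:K\in L\}.$$
Thus $L/U$ is the model on $Q$ describing the conditional concentration given $X_U$.

We recall some standard facts [Barndorff-Nielsen (1978) and Sturmfels and Uhler (2010)]. Let $\pi$ be the orthogonal projection onto $L$, and let
$$\Omega^*=\{T\in L:\langle T,P\rangle>0\text{ for all nonzero semidefinite }P\in L\}.$$
Then $\pi$ maps the positive definite matrices onto $\Omega^*$, and the semidefinite matrices onto its closure. The map $K\mapsto\pi(K^{-1})$ is an analytic diffeomorphism from $\Omega$ to $\Omega^*$. Denote its inverse by $\hat K(T)$, and put
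$$D(T)=1/\det\hat K(T),\qquad \nu(T)=J(\hat K(T))^{-1/2},$$
where $J(K)$ is the determinant of the quadratic form $H\mapsto\operatorname{tr}(K^{-1}HK^{-1}H)$ on $L$. On the bounded convex set $F_T=\{S>0:\pi(S)=T\}$ the determinant has maximum $D(T)$, attained at $\hat K(T)^{-1}$.

Given a sample $x_1,\dots,x_n$ with $n\ge p$, let $s=n/2$, $S=\frac12\sum x_ix_i'$ and $T=\pi(S)$. Then $T$ is complete and sufficient, and the fitted covariance matrix is $\hat\Sigma=\hat K(T/s)^{-1}$. We consider
$$\Lambda=\det S/D(T),\qquad \Delta=\det(\hat\Sigma K)=s^{-p}D(T)\det K.$$
Here $\Lambda^{n/2}$ is the likelihood ratio for testing $L$ against the unrestricted model. All positive moments of $\Delta$ are finite, since $\Delta\le(\langle K,T\rangle/ps)^p$. A quantity is a *pivot* if its distribution does not depend on $K\in\Omega$.

**DEFINITION 2.1.** A model is *exact* if $\Lambda$ is a pivot for some $n\ge p$.

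The density of $T$ is $(\det K)^se^{-\langle K,T\rangle}\mu_s(T)$, where, for real $s>(p-1)/2$,
$$\mu_s(T)=\frac1{\Gamma_p(s)}\int_{F_T}(\det S)^{s-(p+1)/2}\,dS,\qquad \int_{\Omega^*}e^{-\langle K,T\rangle}\mu_s(T)\,dT=(\det K)^{-s},\tag{1}$$
and $\Gamma_p(s)$ is the Wishart normalizing constant. The conjugate prior laws have normalizing constants
$$I_s(T)=\int_\Omega(\det K)^se^{-\langle K,T\rangle}\,dK,\qquad s\ge0,\ T\in\Omega^*,$$
and marginal likelihoods are, apart from constants, ratios of these.

**THEOREM 2.2.** *The following are equivalent:*

(i) *$L$ is exact.*

(ii) *$\Lambda$ is a pivot for every $n\ge p$.*

(iii) *$\Delta$ is a pivot for some, and then for every, $n\ge p$.*

(iv) *For every $s>(p-1)/2$ there is a constant $a(s)$ with $\mu_s=a(s)D^s\nu$ almost everywhere on $\Omega^*$.*

(v) *For every $s\ge0$ there is a constant $c(s)$ with $I_s=c(s)D^{-s}\nu$ on $\Omega^*$.*

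PROOF. Let $m_T$ be the image under $\Lambda$ of Lebesgue measure on $F_T$. The conditional law of $\Lambda$ given $T$ is proportional to $\lambda^{s-(p+1)/2}m_T(d\lambda)$, and
$$\mathbf E(\Lambda^t\mid T)=\frac{\Gamma_p(s+t)\,\mu_{s+t}(T)}{\Gamma_p(s)\,D(T)^t\mu_s(T)}.\tag{2}$$

Under (i), $\Lambda$ is independent of $T$ by the theorem of Basu (1955). Almost all the $m_T$ are therefore proportional to one measure. This gives (ii), and also a factorization $\mu_s=a(s)D^sh$ with $h$ free of $s$. Letting $s\to\infty$ in Lemma A.1 shows that $h\propto\nu$, which is (iv).

Under (iv), equation (1) gives $\mathbf E\Delta^t=s^{-pt}a(s)/a(s+t)$ for all real $t\ge0$. Hence $\Delta$ is a pivot for every $n$. If $\Delta$ is a pivot for one $n$, then $D^t\mu_s$ and $\mu_{s+t}$ have proportional Laplace transforms on $\Omega$, and so are proportional. The moments (2) of the bounded variable $\Lambda$ are then free of $T$, and (i) follows. Trivially (ii) implies (i).

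Finally, by Lemma A.1, each of (iv) and (v) holds if and only if all the coefficients $b_k(T)$ defined there are constant. □

NOTE. Condition (iv) says that the renormalized saddlepoint approximation to the density of $T$ is exact. Condition (v) says the same of Laplace's approximation to $I_s$.

The choice of the unrestricted alternative is not important.

**COROLLARY 2.3.** *Suppose $L\subseteq L_1$, where $L_1$ is exact. The likelihood ratio for testing $L$ within $L_1$ is a pivot if and only if $L$ is exact.*

PROOF. The statistic is a power of $\Lambda_*=\Delta_1/\Delta=\Lambda/\Lambda_1$. If it is a pivot it is independent of $T$, so that $\mathbf E\Delta_1^t=\mathbf E\Lambda_*^t\,\mathbf E\Delta^t$ and $\Delta$ is a pivot. Conversely, $\Lambda_1$ is independent of $T_1$, and hence of $\Lambda_*$, so that $\mathbf E\Lambda^t=\mathbf E\Lambda_1^t\,\mathbf E\Lambda_*^t$. □

### 2.2. *Regression extensions*

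Recall that $X_U$ is a *cut* if its marginal distribution and the conditional distribution given it are variation independent. The following construction of cuts is classical.

Let $M$ be a model on $U$, and let $\mathscr B$ be an $e$-dimensional space of $(\dim U)\times r$ matrices such that $BB'\in M$ for all $B\in\mathscr B$. We call
$$L=\left\{\begin{pmatrix}N&B\\B'&\alpha I_r\end{pmatrix}:N\in M,\ B\in\mathscr B,\ \alpha\in\mathbb R\right\},\tag{3}$$
or any model congruent to it, a *regression extension* of $M$. The case $U=0$ is allowed.

**LEMMA 2.4.** *For the model (3),*
$$\Delta_L=\Delta_M\left(\chi^2_{nr-e}/nr\right)^r,$$
*with independent factors. Hence $L$ is exact if and only if $M$ is.*

PROOF. The concentration $N-BB'/\alpha$ of $X_U$ ranges over the positive definite members of $M$, independently of $\alpha$ and $\beta=B/\alpha$. Given $X_U$, the other variables are $\mathscr N(-\beta'X_U,\alpha^{-1}I_r)$. The two factors of the likelihood can thus be maximized separately. The second is that of a linear model with $nr$ observations, whose design has rank $e$ almost surely. Its standardized residual sum of squares is $\chi^2_{nr-e}$, independently of the data on $U$. □

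## 3. The form of an exact null distribution

Take an orthogonal decomposition $V=V_0\oplus\cdots\oplus V_m$, and give the $(i,j)$ block of a matrix the *weight* $i+j$. For each $w$, form the space of weight $w$ parts of those $K\in L$ which have no part of lower weight. The direct sum of these spaces is the *initial space* $\operatorname{in}(L)$.

Let $g_t$ multiply $V_i$ by $t^i$. Using a basis of $L$ adapted to the filtration by lowest weight, we see that
$$g_tLg_t\to\operatorname{in}(L)\qquad(t\to0)\tag{4}$$
as $d$-dimensional subspaces.

**LEMMA 3.1.** *If $L$ is exact and $\operatorname{in}(L)$ is a model, then $\operatorname{in}(L)$ is exact, with the same law for $\Delta$.*

PROOF. Let $K\in\operatorname{in}(L)$ be positive definite, and choose $K_t\in g_tLg_t$ tending to $K$. Realize the corresponding Wishart matrices as $K_t^{-1/2}S_0K_t^{-1/2}$, with a common $S_0$. By the implicit function theorem, the fitted matrices converge to the one fitted under $\operatorname{in}(L)$. Hence $\Delta$ converges almost surely, while its law does not depend on $t$ or $K$. □

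The next result holds for every model, and is proved in Appendix B.

**LEMMA 3.2.** *If $d\ge2$, there is a nonzero semidefinite $G\in L$, with range $R\ne V$ and kernel $Q$, such that:*

(i) $L_R=\mathbb RG$;

(ii) *if $K\in L$ and $K_{QQ}=0$, then $K_{QR}G_{RR}^{-1}K_{RQ}\in L/R$.*

**THEOREM 3.3.** *For any exact model there are integers $r_j\ge1$ and $e_j\ge0$, with $\sum r_j=p$ and $\sum(e_j+1)=d$, such that, for all $n\ge p$, $\Delta$ is distributed as*
$$\prod_j\left(\chi^2_{nr_j-e_j}/nr_j\right)^{r_j}$$
*with independent factors. Moreover*
$$\mathbf E\Lambda^t=\prod_{i=0}^{p-1}\frac{\Gamma\{(n-i)/2+t\}}{\Gamma\{(n-i)/2\}}\;\prod_j\frac{r_j^{\,r_jt}\,\Gamma\{(nr_j-e_j)/2\}}{\Gamma\{(nr_j-e_j)/2+r_jt\}}.\tag{5}$$

PROOF. If $d=1$, use Lemma 2.4 with $U=0$. Otherwise take $V_0=Q$ and $V_1=R$ from Lemma 3.2. That lemma says precisely that $\operatorname{in}(L)$ is a regression extension of $L/R$. By Lemmas 3.1 and 2.4, $L/R$ is exact, and the law of $\Delta$ follows by induction on $p$. For (5), note that $\Lambda$ and $\Delta$ are independent, and that $\Lambda\Delta=\det(SK/s)$ is distributed as $\prod_{i=0}^{p-1}(\chi^2_{n-i}/n)$. □

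## 4. The range property

### 4.1. *Singularities of the sampling density*

**DEFINITION 4.1.** A model has the *range property* if the range of each nonzero $K\in L$ contains the range of some nonzero semidefinite member of $L$.

This has a direct statistical meaning. For a sample of any size, the maximum likelihood estimate exists if and only if no nonzero *semidefinite* member of $L$ annihilates all the observations. The score matching estimate of Forbes and Lauritzen (2015) is well defined if and only if no nonzero member at all does so. The range property says that these conditions always agree.

The proof of the next theorem uses the localization method of Atiyah, Bott and Gårding (1970) for hyperbolic differential operators.

**THEOREM 4.2.** *If, for some $s>(p-1)/2$, $\mu_s$ has an infinitely differentiable version on $\Omega^*$, then $L$ has the range property. In particular, every exact model has it.*

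PROOF. By congruence we may assume $I\in L$. Suppose the property fails at $K_0$. Let $\lambda_1,\dots,\lambda_k$ be the nonzero eigenvalues of $K_0$, and let $N$ be its kernel, which cannot be zero.

Let $S$ have the Wishart law with shape $s$ and $K=I$. Put $T=\pi(S)$ and $T_N=\pi(S_{NN})$, the block being extended by zeros. Almost surely $S_{NN}$ is positive definite on $N$. By hypothesis no nonzero semidefinite member of $L$ vanishes on $N$. Hence $T_N\in\Omega^*$ almost surely. For $Y\in L$,
$$\mathbf Ee^{-i\langle Y,T\rangle}=\det(I+iY)^{-s},\qquad \mathbf Ee^{-i\langle Y,T_N\rangle}=\det(I+iY_{NN})^{-s},$$
where each power is the product of the principal powers of the eigenvalues.

Let $\tau\to\infty$. Of the eigenvalues of $Y+\tau K_0$, $k$ lie within $\|Y\|$ of the numbers $\tau\lambda_j$, and the others tend to the eigenvalues of $Y_{NN}$. Therefore
$$\tau^{ks}\det(I+iY+i\tau K_0)^{-s}\to C\det(I+iY_{NN})^{-s},\qquad C=\prod_j(i\lambda_j)^{-s}\ne0.$$
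The left side is bounded by a constant times $(1+\|Y\|)^{ks}$, because $|\lambda-\tau\lambda_j|\le\|Y\|$ implies $\tau|\lambda_j|\le|1+i\lambda|(1+\|Y\|)$.

Choose a smooth $h$, compactly supported in $\Omega^*$, with $\mathbf Eh(T_N)\ne0$. Fourier inversion and dominated convergence give
$$\tau^{ks}\,\mathbf E\{h(T)e^{-i\tau\langle K_0,T\rangle}\}\to C\,\mathbf Eh(T_N)\ne0.$$
But the expectation on the left is the Fourier transform, at $\tau K_0$, of a smooth function of compact support. It decays faster than every power of $\tau$, which is a contradiction. The last assertion follows from Theorem 2.2(iv). □

### 4.2. *Real solutions and cuts*

Let $n_+(K)$ be the number of positive eigenvalues of $K$. This function is lower semicontinuous, and nondecreasing in the semidefinite order.

**LEMMA 4.3.** *Let $L$ have the range property, and let $K\in L$ be invertible with $n_+(K)=k\ge1$. Then there is a nonzero semidefinite $P\in L$, of rank at most $k$, with $\operatorname{tr}(K^{-1}P)\ge0$.*

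PROOF. Let $\mathscr C$ be the closed set of semidefinite $P\in L$ with $n_+(K+P)\le k$. It contains $0$. If $P\in\mathscr C$, then $n_+(K+P)=k$, so that $K+P\ne0$. There is thus a nonzero semidefinite $E\in L$ with range inside that of $K+P$. Adding a small multiple of $E$ does not change the inertia of $K+P$. Hence $\mathscr C$ has no member of greatest trace, and must be unbounded.

Choose $P_j\in\mathscr C$ with $\|P_j\|\to\infty$ and $P_j/\|P_j\|\to P$. Monotonicity and semicontinuity give $n_+(K+tP)=k$ for all $t>0$. Letting $t\to\infty$ shows that $\operatorname{rank}P\le k$.

Write $P=AA'$. The two Schur complements of $\left(\begin{smallmatrix}K&A\\A'&-I/t\end{smallmatrix}\right)$ give
$$n_+(K+tP)=n_+(K)+n_+(-I/t-A'K^{-1}A).$$
The last term vanishes for all $t>0$, so $A'K^{-1}A$ is semidefinite. □

**PROPOSITION 4.4.** *A model has the range property if and only if, for every $T\in\Omega^*$, the likelihood equation $\pi(K^{-1})=T$ has only one solution among the invertible members of $L$.*

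PROOF. There is exactly one positive definite solution. Suppose the range property holds, and that $K$ is invertible but not positive definite. Lemma 4.3, applied to $-K$, shows that $\pi(K^{-1})\notin\Omega^*$.

Conversely, assume $I\in L$ and let the property fail at $K_0$. Then $K_0$ has a negative eigenvalue, and the orthogonal projection $\Pi$ onto its kernel satisfies $\pi(\Pi)\in\Omega^*$. Since $\varepsilon(K_0+\varepsilon I)^{-1}\to\Pi$, for small $\varepsilon>0$ the matrix $K=K_0+\varepsilon I$ has $\pi(K^{-1})\in\Omega^*$ but is not positive definite. □

We can already see that exactness requires a factorization of the likelihood.

**COROLLARY 4.5.** *If $L$ is exact and $d\ge2$, then $X_R$ is a cut for some subspace $R$ other than $0$ and $V$.*

PROOF. Let $E\in L$ be nonzero and semidefinite, of least rank $r$. Then $r<p$, and by congruence we may take $E$ to be the projection onto its range $R$.

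For $K\in\Omega$, let the largest eigenvalue $\sigma$ of $(K^{-1})_{RR}$ have multiplicity $m$. For $t$ slightly greater than $1/\sigma$, the matrix $tE-K$ is invertible, with $m$ positive eigenvalues. Lemma 4.3 gives $m\ge r$, so that $X_R$ has concentration $\sigma^{-1}I$. Adding multiples of $E$ to $K$ changes $\sigma$ freely, and leaves the conditional distribution given $X_R$ unaltered. □

### 4.3. *Conditioning and lifting*

We abbreviate $L/\mathbb Rv$ to $L/v$.

**LEMMA 4.6.** *If $L$ has the range property, so do $L_U$ and $\operatorname{in}(L)$, whenever these are models on $U$ and $V$, respectively. So does $L/v$, whenever $0\ne vv'\in L$.*

PROOF. The claim for $L_U$ is immediate.

Let $K\in\operatorname{in}(L)$ be invertible and not positive definite. By (4) it is a limit of matrices $K_t\in g_tLg_t$ of the same kind. Lemma 4.3 gives semidefinite $P_t\in g_tLg_t$, of norm one, with $\operatorname{tr}(K_t^{-1}P_t)\le0$. Any limit point $P$ lies in $\operatorname{in}(L)$ and has $\operatorname{tr}(K^{-1}P)\le0$. Now apply Proposition 4.4.

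Lastly, take $V_0=v^\perp$ and $V_1=\mathbb Rv$. Then $\operatorname{in}(L)$ contains $L/v$ and $vv'$, so is a model, and $\operatorname{in}(L)_{V_0}=L/v$. □

The next lemma allows structure found in a conditional model to be carried back to the original one.

**LEMMA 4.7.** *Let $L$ have the range property, with $0\ne vv'\in L$. If $y\perp v$ and $yy'\in L/v$, then $\tilde y\tilde y'\in L$ for some $\tilde y\in y+\mathbb Rv$.*

PROOF. We may suppose $y\ne0$. It is enough to find a member of $L$ of the form
$$yy'+c(yv'+vy')+\gamma vv',\tag{6}$$
since $\gamma$ can then be changed to $c^2$. Let $V_2=\mathbb Rv$, $V_1=\mathbb Ry$ and $V_0=\{v,y\}^\perp$, and put $M=\operatorname{in}(L)$. A member of the form (6) exists exactly when $yy'\in M$. Suppose that it does not.

The space $M$ contains $vv'$, and a matrix $H\in\mathbb S(V_0)$ which is positive definite on $V_0$. Since $yy'\in L/v$, it also contains a matrix $yy'+Z$, with $Z$ confined to the blocks $(0,2)$ and $(2,0)$. For large $t$, the matrix $t(H+vv')+yy'+Z$ is positive definite. Thus $M$ is a model, and has the range property.

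Let $T$ be the projection onto $M$ of the block diagonal matrix $\operatorname{diag}(I,0,1)$. A semidefinite member of $M$ orthogonal to $T$ is a multiple of $yy'$, and so is zero. The likelihood equation of $M$ at $T$ therefore has a positive definite solution $K$.

Projection onto $M$ preserves weights, so $T$ has parts of weights 0 and 4 only. Congruence by $\operatorname{diag}(I,-1,1)$ preserves $M$ and $T$, and hence $K$. Indexing parts by weight, we can thus write
$$K=K_0+K_2+K_4,\qquad K^{-1}=\Sigma_0+\Sigma_2+\Sigma_4,$$
where $\Sigma_2$ is orthogonal to $M$. Now take the complex matrix $g=\operatorname{diag}(I,i,-1)$. Then
$$gKg=K_0-K_2+K_4\in M,\qquad (gKg)^{-1}=\Sigma_0-\Sigma_2+\Sigma_4.$$
So $gKg$ is a real solution of the same likelihood equation. It is negative on $V_1$, which contradicts Proposition 4.4. □

## 5. Decomposability

### 5.1. *Decomposable linear models*

We say that $L$ has *free diagonal* if the vectors $v$ with $vv'\in L$ span $V$. Equivalently, some model congruent to $L$ contains all diagonal matrices. The linear constraints on the other entries are arbitrary.

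**DEFINITION 5.1.** A subspace $C$ is *complete* if $\mathbb S(C)\subseteq L$. A vector $x\ne0$ is *simplicial* if $Lx=\{Kx:K\in L\}$ is complete. A model is *decomposable* if $V=0$, or if there is a simplicial $x$ for which $L_{x^\perp}$ is a decomposable model on $x^\perp$.

Let $x$ be simplicial, and put $C=Lx$ and $U=x^\perp$. Whenever $K\in L$ and $x'Kx\ne0$,
$$K=\frac{(Kx)(Kx)'}{x'Kx}+N,\qquad N\in L_U.\tag{7}$$
Thus $L=\mathbb S(C)+L_U$ is a regression extension of $L_U$, with $r=1$ and $\mathscr B=C\cap U$. A complete subspace $W$ not contained in $U$ satisfies $W=\mathbb S(W)x\subseteq C$.

By recursion, a decomposable model is therefore a sum $\sum_j\mathbb S(C_j)$ in which each $C_j\cap(C_1+\cdots+C_{j-1})$ lies in a single earlier $C_i$. This is a perfect sequence, with subspaces in place of sets of vertices.

**LEMMA 5.2.** *Let $L$ be decomposable.*

(i) *Every semidefinite $K\in L$ is a sum of matrices $yy'\in L$.*

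(ii) *If $W\ne V$ is complete, there is a simplicial vector orthogonal to $W$.*

PROOF. We use induction on $p$, with $x$, $C$ and $U$ as above. In (i), either $x'Kx=0$ and $K\in L_U$, or (7) holds with $N$ semidefinite.

In (ii), $x$ itself will serve unless $W\subseteq C$. If $C=V$, every nonzero vector is simplicial. Otherwise $C\cap U$ is a proper complete subspace of $U$, and is orthogonal to some simplicial vector $x_1$ of $L_U$. Choose $\lambda$ so that $x_2=x_1+\lambda x$ is orthogonal to $C$. Then $Lx_2=L_Ux_1$ is complete. □

### 5.2. *The main theorem*

**THEOREM 5.3.** *For a model with free diagonal, the following are equivalent:*

(i) *The model is exact.*

(ii) *For some $n\ge p$, the sufficient statistic has an infinitely differentiable density on $\Omega^*$.*

(iii) *The maximum likelihood estimator is a rational function of $T$.*

(iv) *The model has the range property.*

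(v) *The model is decomposable.*

The induction below is modelled on projection from a general point, the classical method of classifying varieties of minimal degree. Perfect sequences of subspaces occur in that theory [Eisenbud, Green, Hulek and Popescu (2006)]. Its connection with matrix cones is developed by Blekherman, Sinn and Velasco (2017).

PROOF. A decomposable model is built by regression extensions, and is fitted by successive least squares. So (v) implies (i) and (iii). By Theorems 2.2 and 4.2, (i) implies (ii), and (ii) implies (iv).

Under (iii), $\hat K(\pi(K^{-1}))=K$ is an identity of rational functions on $L$. The invertible $K\notin\Omega$ with $\pi(K^{-1})\in\Omega^*$ form an open set, which must therefore be empty. Proposition 4.4 gives (iv).

It remains to deduce (v) from (iv). We use induction on $p$, the case $p=1$ being trivial. If $0\ne vv'\in L$, then $L/v$ has free diagonal and the range property, and so is decomposable. Take $G$ and $R$ from Lemma 3.2.

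*Step 1: $G$ has rank one.* Suppose not. Choose $v\notin R$ with $vv'\in L$, and put $F=R+\mathbb Rv$.

First let $F\ne V$. By Lemma 5.2(i), the block of $G$ on $v^\perp$ is a sum of matrices $yy'\in L/v$, the vectors $y$ spanning $F\cap v^\perp$. Their lifts from Lemma 4.7, together with $v$, span $F$. Thus $L_F$ has free diagonal, and by induction is decomposable. So $G$ is a sum of matrices $zz'\in L$, with each $z$ necessarily in $R$. This contradicts $L_R=\mathbb RG$.

Now let $F=V$, so that $p\ge3$ and $R=x^\perp$ for some $x$. Choose coordinates in which $L$ contains the diagonal matrices. Since $L_R=\mathbb RG$, no coordinate vector lies in $R$. Hence $x$ has no zero coordinate, and $G$ is not diagonal. The map $K\mapsto Kx$ has kernel $\mathbb RG$, so that $d\le p+1$ and
$$L=\{\text{diagonal matrices}\}+\mathbb RG.\tag{8}$$

The graph of the nonzero off-diagonal entries $g_{ij}$ of $G$ is connected, since each component contributes a null vector of $G$. We may thus suppose $g_{13}g_{23}\ne0$. If $z$ has no zero coordinate, the members of (8) which annihilate $z$ are the multiples of the matrix $K$ with
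$$k_{ij}=g_{ij}\quad(i\ne j),\qquad k_{ii}=-\sum_{j\ne i}g_{ij}z_j/z_i.$$
Take $z_3=1$ and the other coordinates small, with $g_{13}z_1>0>g_{23}z_2$. Then $k_{11}<0<k_{22}$, so the range property fails at $K$. This contradiction completes Step 1.

*Step 2: there is a simplicial vector.* Write $G=vv'$, and let
$$W=\{b\perp v:vb'+bv'\in L\}.$$
By Lemma 3.2(ii), $W$ is complete for $L/v$. If $W=v^\perp$, then $L=\mathbb S(V)$, which is decomposable. Otherwise Lemma 5.2(ii) gives a simplicial vector $x$ of $L/v$, orthogonal to both $W$ and $v$.

Let $K\in\Omega$. By (7) and Lemma 5.2(i), its block on $v^\perp$ can be written as $yy'+\sum_k y_ky_k'$, with all terms in $L/v$ and with the $y_k$ spanning $\{v,x\}^\perp$. Lifting each term by Lemma 4.7, we obtain
$$K=\tilde y\tilde y'+\sum_k\tilde y_k\tilde y_k'+(vb'+bv'+\gamma vv')$$
for some $b\perp v$. The last bracket belongs to $L$, so $b\in W$. Every term but the first therefore annihilates $x$, and $Kx$ is a multiple of $\tilde y$. Hence $(Kx)(Kx)'\in L$. This polynomial condition holds on the open set $\Omega$, and so on all of $L$. Thus $x$ is simplicial for $L$.

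Finally, $v$ and the $\tilde y_k$ span $x^\perp$. So $L_{x^\perp}$ has free diagonal and the range property, and is decomposable by induction. □

## 6. Some special cases

### 6.1. *Covariance selection*

Let $L(\mathscr G)$ consist of the symmetric matrices with zeros at the missing edges of an undirected graph $\mathscr G$.

**THEOREM 6.1.** *The model $L(\mathscr G)$ is exact if and only if $\mathscr G$ is decomposable. If $\mathscr G$ is not decomposable, then for every $n\ge p$:*

(i) *the likelihood ratio against any decomposable alternative containing $\mathscr G$ has a null distribution depending on the parameters;*

(ii) *the density of the sufficient statistic is not infinitely differentiable on $\Omega^*$.*

PROOF. A graph is decomposable when it can be dismantled by successive removal of simplicial vertices. Such a vertex gives a simplicial coordinate vector, so a decomposable graph has a decomposable model.

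Conversely, let $L(\mathscr G)$ have the range property. By Theorem 5.3 it has a simplicial vector $x$. If $x_i\ne0$, a generic $y\in L(\mathscr G)x$ is nonzero at all neighbours of $i$. Since $yy'\in L(\mathscr G)$, the vertex $i$ is simplicial. The range property passes to the graph with $i$ removed, and induction shows that $\mathscr G$ is decomposable. Statements (i) and (ii) now follow from Corollary 2.3 and Theorem 5.3. □

For these models, condition (v) of Theorem 2.2 is the formula conjectured by Roverato (2002). It therefore fails for *every* nondecomposable graph. Indeed, some coefficient $b_k$ in Lemma A.1 is then nonconstant, so that it fails for all sufficiently large $s$.

### 6.2. *Equality constraints and Laplacians*

Theorem 5.3 covers all models of Højsgaard and Lauritzen (2008) with equalities among off-diagonal concentrations only. For $p=3$, the single constraint $k_{13}=k_{23}$ gives an exact model, since the third coordinate vector is simplicial. Imposing $k_{12}=0$ as well gives a model of the form (8), which is not exact.

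Next let $L$ be spanned by the matrices $(u_i-u_j)(u_i-u_j)'$, where the $u_i$ are the coordinate vectors and $ij$ runs over the edges of a connected graph. This Laplacian model, on the space of contrasts, has free diagonal. *It too is exact if and only if the graph is decomposable.*

For sufficiency, remove simplicial vertices as before. For necessity, restrict to the contrasts supported on a chordless cycle of length at least four. The members of rank one are then multiples of the single edge matrices. Giving one edge a small negative weight, and the others weight one, yields a semidefinite member which violates Lemma 5.2(i).

### 6.3. *Restricted diagonals*

Sections 2–4 do not require a free diagonal. One might expect every exact model to be built by regression extensions, with $r>1$ allowed. The following example shows that this is false.

**EXAMPLE 6.2.** Let $L$ consist of the Hermitian matrices indexed by $\{0,1,2,3,4\}$ for which every $k_{0j}$ is real and
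$$k_{13}=k_{14}=k_{23}=k_{24}=0.$$
We regard it as a model on $\mathbb R^{10}$.

The corresponding model on $\{0,1,2\}$ is built by three regression extensions with $r=2$, in the order $1,2,0$. It is therefore exact, as is the one on $\{0,3,4\}$. In both $X_0$ is a cut, and $L$ is their meta Markov combination in the sense of Dawid and Lauritzen (1993).

Replace $k_{00}$ by the marginal concentration of $X_0$. This change of variable has unit Jacobian, and separates the integral $I_s$, giving
$$I_s\propto I_s^{\{0,1,2\}}I_s^{\{0,3,4\}}\big/I_s^{\{0\}}.$$
Hence $\log\{I_s(T_1)/I_s(T_2)\}$ is affine in $s$. Lemma A.1 identifies its two coefficients and yields Theorem 2.2(v). So $L$ is exact.

Suppose that $L$ were a regression extension of a model on $U$. Then $U$ is the range of a member of $L$, and so is a complex subspace. Also $L/U$ has dimension one. As $L$ contains all real diagonal $5\times5$ matrices, this forces $U^\perp$ to be a complex line $\mathbb Cx$. The Schur complement in (3) belongs to $L$, so $y=Kx$ satisfies $yy^*\in L$ for all $K\in L$.

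If $x_0\ne0$, take $k_{01}=k_{03}=1$ and the other free entries zero. Then $y_1\bar y_3\ne0$. If $x_0=0$ we may suppose $x_1\ne0$, and take $k_{01}=1$ and $k_{21}=i$. Then $y_2\bar y_0$ is not real. Both cases contradict $yy^*\in L$.

A classification of all exact models must thus allow Markov combinations which have no elimination ordering. We have not obtained one. Nor do we know whether the range property, which is always necessary for exactness, is always sufficient.

## APPENDIX

### A. Laplace expansions

**LEMMA A.1.** *For each $T\in\Omega^*$ there are numbers $b_0=1,b_1(T),b_2(T),\dots$ such that, as $s\to\infty$,*
$$I_s(T)\sim(2\pi s)^{d/2}(s/e)^{ps}D(T)^{-s}\nu(T)\sum_k b_k(T)s^{-k},$$
$$\mu_s(T)\sim(s/2\pi)^{d/2}(e/s)^{ps}D(T)^{s}\nu(T)\sum_k b_k(T)(-s)^{-k}.$$
*If two values of $T$ give the same sequence $(b_k)$, they give the same functions $s\mapsto I_sD^s/\nu$ and $s\mapsto\mu_sD^{-s}/\nu$.*

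PROOF. Write $\hat K=\hat K(T)$ and
$$\phi(H)=\operatorname{tr}(\hat K^{-1}H)-\log\det(I+\hat K^{-1}H),\qquad H\in L.$$
Substituting $K=s(\hat K+H)$ gives
$$I_s(T)=s^d(s/e)^{ps}D^{-s}\int_{\Omega-\hat K}e^{-s\phi(H)}\,dH.$$
For large $s$, $\mu_s$ is continuous, and inverting (1) along $s(\hat K+iL)$ gives
$$\mu_s(T)=(s/2\pi)^d(e/s)^{ps}D^s\int_Le^{s\phi(iH)}\,dH.$$

In the first integral, $\phi$ is strictly convex with compact sublevel sets. In the second, $|e^{\phi(iH)}|\le(1+c\|H\|^2)^{-1/2}$ for some $c>0$. Both integrals thus localize at $0$, with exponentially small error.

Put $H=Z/\sqrt s$ and $\psi(Z,\varepsilon)=\varepsilon^{-2}\phi(\varepsilon Z)$. The two exponents become $-\psi(Z,s^{-1/2})$ and $-\psi(Z,is^{-1/2})$. Laplace's method expands $e^{-\psi}$ in powers of $\varepsilon$ and integrates term by term. Odd powers contribute nothing, and the leading term is $(2\pi)^{d/2}\nu$. Since $\varepsilon^2=\pm1/s$, both expansions follow.

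For the last assertion, let $f\ge0$ be analytic on an open subset of $\mathbb R^m$, with compact sublevel sets, and with a nondegenerate zero as its only critical point. The image of Lebesgue measure under $f$ has a density which is analytic on $(0,\infty)$, since $f$ is there a proper analytic submersion. By the analytic Morse lemma, near $y=0$ this density is $y^{m/2-1}$ times an analytic function. By Watson's lemma, the expansion of $\int e^{-sf}$ determines the Taylor series of that function. It therefore determines the whole density.

Apply this to $f=\phi$ on $\Omega-\hat K$, and to $f=-\log\Lambda$ on $F_T$. If $L=\mathbb S(V)$, then $F_T$ is a point, and the claim for $\mu_s$ is immediate from (1). □

### B. Proof of Lemma 3.2

The boundary of $\Omega^*$ is semialgebraic, of dimension $d-1$. It therefore has a nonempty relatively open subset $\mathscr U$, not containing $0$, which is a smooth hypersurface. The inward unit normal $G(T)$ at $T\in\mathscr U$ is a semidefinite member of $L$. After shrinking $\mathscr U$, we may suppose that both the rank of the matrix $G(T)$ and the rank of the map $T\mapsto G(T)$ are constant. Fix $T_0\in\mathscr U$, and let $G=G(T_0)$ have range $R$ and kernel $Q$.

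Let $\Phi$ be the set of points in the closure of $\Omega^*$ orthogonal to $G$. It is the image under $\pi$ of the semidefinite cone in $\mathbb S(Q)$, so it is convex, of dimension $m=\dim(L/R)$. It contains $T_0$, whence $Q\ne0$.

If $K\in L_R$, then $G+\varepsilon K$ is semidefinite for small $\varepsilon$, and is orthogonal to $T_0$. The supporting hyperplane at $T_0$ is unique, so $K$ is a multiple of $G$. This proves (i).

The fibre of $T\mapsto G(T)$ through $T_0$ is $\mathscr U\cap\Phi$, which has dimension $m$. By the constant rank theorem, the positive multiples of $G(T)$, for $T$ near $T_0$, form a submanifold of $L$ of dimension $d-m$. Along any smooth curve $G_t$ in it with $G_0=G$, constancy of the matrix rank gives
$$(G_t)_{QQ}=(G_t)_{QR}(G_t)_{RR}^{-1}(G_t)_{RQ}=t^2K_{QR}G_{RR}^{-1}K_{RQ}+O(t^3),\tag{9}$$
where $K$ is the derivative at $t=0$.

The tangent space at $G$ is thus contained in $\{K\in L:K_{QQ}=0\}$. Both spaces have dimension $d-m$, so they coincide. Dividing (9) by $t^2$ and letting $t\to0$ proves (ii). □
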